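# Strong consistency of a simple mode estimate under mixing without a rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the mode of the marginal density of a strictly stationary process indexed by $\mathbb Z^N$. We construct a single estimate, the sample point maximizing a trimmed kernel estimate, which converges almost surely whenever the mode is well separated and the process is strongly mixing along the first coordinate axis. No mixing rate, joint density, smoothness or moment is assumed. Neither the classical estimate nor the classical proof reaches this generality. Over the same processes, no mode estimate that ignores the sites is consistent, and no density estimate is uniformly consistent, even for smooth densities. Ergodicity alone does not suffice. More precisely, when the mixing bound has an unknown rate and a factor depending on the numbers of sites, a universally consistent mode estimate exists if and only if that factor is bounded.

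## 1. Introduction

Modes serve as typical values of a data set and as centers of clusters. For independent observations, their estimation goes back to Parzen (1962); see Arias-Castro et al. (2022) for minimax results. Devroye (1979) and Abraham et al. (2003) studied the *simple* estimate, which maximizes a kernel estimate over the sample. The paper [S], our starting point, considers this estimate for spatial processes, using methods of Tran (1990) and Carbon et al. (1997). It deduces strong consistency from uniform convergence of the kernel estimate. This step uses a polynomial mixing rate tied to the bandwidth and a bound on the joint densities. Hwang and Shin (2016) treat the kernel mode under another quantitative dependence condition.

A mixing rate is seldom known. It is also noted in [S] that the sample approaches the mode under strong mixing with no rate. This raises the question whether the mode can be *estimated* in that generality, by one procedure for all such processes. The known results for ergodic data are discouraging: the kernel density estimate is not universally consistent (Györfi and Lugosi, 1992), and neither is any other density estimate (Adams and Nobel, 1998).

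We show that the answer is yes, and we identify several limits of this result. We compute kernel estimates on many segments of the lattice, average the lower half of their values at each point, and maximize over the sample. The closest construction is the median-of-means kernel estimate (Humbert et al., 2022), whose error Lovas and Tukora (2026) bound in terms of the mixing coefficients. We know of no earlier mode estimate proved consistent for all strongly mixing sequences. The main tool is a uniform strong law for polynomially many bounded functions, which also needs no mixing rate.

## 2. Mode estimation without a mixing rate

Let $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$, $N\ge1$, be a strictly stationary $\mathbb R^d$-valued field with marginal law $\mu$ and density $f$. It is observed on $I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$. Put $\hat{\mathbf n}=n_1\cdots n_N$ and $S_{\mathbf n}=\{X_{\mathbf i}:\mathbf i\in I_{\mathbf n}\}$. The notation $\mathbf n\to\infty$ means that $\min_k n_k\to\infty$ with all ratios $n_k/n_l$ below a fixed constant.

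Write $\|f\|_\infty\le\infty$ for the essential supremum. We call $\theta$ a *well separated mode* if
$$\operatorname*{ess\,sup}_{\|x-\theta\|>\delta}f(x)<\|f\|_\infty\qquad\text{for every }\delta>0.\tag{2.1}$$
This holds when $f$ is continuous at $\theta$ and the level sets $\{f>f(\theta)-\epsilon\}$ shrink to $\theta$, as in [S].

Call a line of sites parallel to the first axis a *transect*. Given an integer $m=m_{\mathbf n}$, cut each transect of $I_{\mathbf n}$ into $\lfloor n_1/m\rfloor$ consecutive *segments* of $m$ sites, ignoring the remainder. Let $R$ be the total number of segments. For a bandwidth $b=b_{\mathbf n}$ and a segment $s$, set
$$K_b(x)=b^{-d}K(x/b),\qquad f_s(x)=\frac1m\sum_{\mathbf i\in s}K_b(x-X_{\mathbf i}),\qquad \bar f_b=K_b*f.$$
The *lower mean* of $R$ numbers is the average of the $\lceil R/2\rceil$ smallest of them. Define
$$\tilde f_{\mathbf n}(x)=\text{lower mean of }(f_s(x))_s,\qquad \theta_{\mathbf n}\in\arg\max_{S_{\mathbf n}}\tilde f_{\mathbf n}.\tag{2.2}$$

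For two $\sigma$-fields, let $\alpha(\mathcal F,\mathcal G)=\sup|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal F$ and $B\in\mathcal G$. Put $Y_k=X_{(k,0,\dots,0)}$ and $\mathcal F(\Delta)=\sigma(Y_k:k\in\Delta)$. For $L\le\infty$, let
$$\alpha(t,L)=\alpha\big(\mathcal F([-L,0]),\mathcal F([t,t+L])\big).$$
We use the following assumptions.

**H1.** At least one of these conditions holds:

- (M1) $\alpha(t,\infty)\to0$ as $t\to\infty$.
- (M2) $\sum_j\alpha(2^j,\kappa2^j)<\infty$ for every integer $\kappa\ge1$.

**H2.** $K$ is a Lipschitz probability density supported in the unit ball.

**H3.** $b\to0$, and for some $c\in(0,1)$ we have $mb^d\ge n_1^c$ and $n_1/m\ge n_1^c$ for large $\mathbf n$.

**H4.** Each pair $(X_{\mathbf i},X_{\mathbf j})$, $\mathbf i\ne\mathbf j$, has a density $f_{\mathbf i,\mathbf j}$, and $\sup_{\mathbf i\ne\mathbf j}\|f_{\mathbf i,\mathbf j}-f\otimes f\|_\infty<\infty$.

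**Remark 2.1.** H2 and H3 do not involve the process. One may always take $m=\lfloor\sqrt{n_1}\rfloor$ and $b=n_1^{-1/(4d)}$. H4 is not needed for the mode.

Condition (M1) is the strong mixing of Rosenblatt (1956) along one axis. The usual spatial assumption is
$$\alpha\big(\sigma(X_E),\sigma(X_{E'})\big)\le h(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E'))\tag{2.3}$$
for finite sets $E,E'$. Here $\varphi(t)\to0$, and $h$ is positive, symmetric and nondecreasing in each variable. If $h$ is bounded, (2.3) implies (M1); for $N\ge2$ it even forces maximal correlations to vanish at large distances (Bradley, 1993). If $h(k,l)=O((k+l)^\xi)$ and $\varphi(t)=O(t^{-\zeta})$, then (M2) holds as soon as $\zeta>\xi$. Thus H1 also covers the range $\zeta>N(2\xi+3)$ in which [S] works.

The following strong law is the basis of the positive results. Write $X_s$ for the vector of observations on a segment $s$.

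**Proposition 2.1.** *Assume H1 and $n_1/m\ge n_1^c$ for some $c\in(0,1)$. Fix $\beta>0$. For each $\mathbf n$, let $\mathcal G_{\mathbf n}$ be a deterministic family of at most $n_1^\beta$ measurable functions from $(\mathbb R^d)^m$ to $[0,1]$. Then*
$$\max_{g\in\mathcal G_{\mathbf n}}\Big|\frac1R\sum_s\big(g(X_s)-Eg(X_s)\big)\Big|\to0\quad\text{a.s.}$$

Adams and Nobel (2010) prove a uniform strong law for a fixed Vapnik–Chervonenkis class under ergodicity. Here the family may change arbitrarily with $\mathbf n$.

## 3. Main results

The first result says that $\tilde f_{\mathbf n}$ is accurate at most points and is too large at none.

**Theorem 3.1.** *Under H1–H3, for every density $f$, almost surely*
$$\int|\tilde f_{\mathbf n}-f|\to0\tag{3.1}$$
*and*
$$\limsup_{\mathbf n\to\infty}\ \sup_{x\in\mathbb R^d}\frac{\tilde f_{\mathbf n}(x)-\bar f_b(x)}{1+\bar f_b(x)}\le0.\tag{3.2}$$

**Corollary 3.1.** *Under H1–H4, if $f$ is uniformly continuous, then $\sup_{\mathbb R^d}|\tilde f_{\mathbf n}-f|\to0$ a.s.*

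We now state the main theorem.

**Theorem 3.2.** *Under H1–H3, $\tilde f_{\mathbf n}(\theta_{\mathbf n})\to\|f\|_\infty$ a.s. If (2.1) also holds, then $\theta_{\mathbf n}\to\theta$ a.s.*

For the negative results, an estimate is any sequence of measurable functions of $(X_{\mathbf i})_{\mathbf i\in I_{\mathbf n}}$. Call a stationary field *smooth* if its density is infinitely differentiable and equals the standard normal density outside a compact set.

**Theorem 3.3.** *Let $N,d\ge1$.*

*(a) No mode estimate that is a symmetric function of the observations is consistent in probability for all smooth fields satisfying (2.1), (M1) and H4.*

*(b) There is a ball $B$ such that no estimate of $\inf_Bf$ is consistent in probability for all smooth fields satisfying (M1). Hence no density estimate is uniformly consistent for all these fields.*

*(c) Let $h$ be unbounded. No mode estimate is consistent in probability for all smooth ergodic fields that satisfy (2.1), H4, and (2.3) for some $\varphi\to0$.*

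*(d) No mode estimate is strongly consistent for all smooth fields satisfying (2.1) and $\alpha(t,\kappa t)\to0$ for every $\kappa$.*

Part (a) applies to the classical simple and indirect estimates, with any kernel and any bandwidth computed from the unordered sample. Some use of the sites, as in (2.2), is therefore necessary. Part (b) shows that H4 cannot be dropped from Corollary 3.1, and that Theorem 3.2 cannot be obtained through uniform consistency. Part (d) shows that summability in (M2) cannot be replaced by convergence to zero. Theorem 3.2, Remark 2.1 and part (c) give the following dichotomy.

**Corollary 3.2.** *Fix $h$, and consider all stationary fields that satisfy (2.1), and (2.3) for some $\varphi\to0$. A mode estimate consistent in probability for all of them exists if and only if $h$ is bounded. In that case (2.2), with H2 and H3, is strongly consistent for all of them.*

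## 4. Examples

We describe the fields used in Theorem 3.3. Each has the standard normal density $f_0$ as its marginal.

Put $\gamma=\frac23f_0(0)$. Take an open ball $B$ with closure in $\{f_0>\gamma\}\setminus\{0\}$, and disjoint balls $B_1,B_2,\dots\subset B$. Let $\chi\ge0$ be infinitely differentiable and compactly supported, with a unique and nondegenerate maximum $\chi(0)=1$. At *stage* $k$ we place $M_k\ge2$ bumps
$$\chi_{k,j}(x)=\gamma\chi\big((x-x_{k,j})/\sigma_k\big),\qquad 1\le j\le M_k,$$
with disjoint supports in $B_k$. Let $w_k=\sum_j\int\chi_{k,j}$.

Each site independently receives the label $k\ge1$ with probability $w_k$, and the label $0$ otherwise. A site with label $0$ draws its value from the density proportional to $f_0-\sum_{k,j}\chi_{k,j}$. A site $\mathbf i$ with label $k$ selects $j$ according to a probability vector $\nu_k(\mathbf i)$, and draws from the density proportional to $\chi_{k,j}$.

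The vectors $\nu_k(\mathbf i)$ are determined by random cubes. Each site is independently, with a probability depending on $k$, the lowest corner of a stage-$k$ cube of $L_k^N$ sites. The cubes of different stages, the labels and the randomness used in the draws are independent. Let $p_k$ be the probability that a given site is covered at stage $k$, and let $e_j$ be the unit mass at $j$.

**Example 1 (persistent regimes).** Take $p_k=1/M_k$. Put $\nu_k(\mathbf i)=e_1$ if $\mathbf i$ is covered at stage $k$. Otherwise let $\nu_k(\mathbf i)$ be uniform on $\{2,\dots,M_k\}$.

**Example 2 (bursts).** Give each stage-$k$ cube an independent mark $(j,u)$, uniform on $\{1,\dots,M_k\}\times[0,1]$. If exactly one such cube covers $\mathbf i$, use its mark to set
$$\nu_k(\mathbf i)=\nu^{j,u}:=ue_j+(1-u)\,\mathrm{Unif}\{1,\dots,M_k\}.$$
Otherwise let $\nu_k(\mathbf i)$ be uniform on $\{1,\dots,M_k\}$.

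Given the cubes, the $X_{\mathbf i}$ are independent with densities
$$f_0+\sum_{k,j}\big(M_k\nu_{k,j}(\mathbf i)-1\big)\chi_{k,j}.\tag{4.1}$$
In both examples $E\nu_k(\mathbf i)$ is uniform, so the marginal density is $f_0$. The field is a factor of an i.i.d. field, hence stationary and ergodic.

**Lemma 4.1.** *For disjoint sets of sites $E,E'$ and any set $\mathcal K$ of stages,*
$$\alpha\big(\sigma(X_E),\sigma(X_{E'})\big)\le\sum_{k\in\mathcal K}|E|w_k+\sum_{k\notin\mathcal K}P(\text{some stage-}k\text{ cube meets both }E\text{ and }E').$$

If $E$ and $E'$ lie in the half-lines $(-\infty,0]$ and $[t,\infty)$ of the first axis, a cube meeting both contains the origin and has side greater than $t$. The last probability is then at most $p_k1_{\{L_k>t\}}$. In particular,
$$\sum_kp_k<\infty\quad\text{implies (M1)}.\tag{4.2}$$

## 5. Proofs

We use the inequality $|\operatorname{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$. For variables with values in $[0,1]$ it gives the bound $\alpha$. Either condition in H1 implies
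$$\bar\alpha(k):=\sup_{t\ge k}\alpha(t,5t)\to0.$$
In particular, $(Y_k)$ is ergodic.

The first lemma is an elementary relative of Grothendieck's factorization theorem (see Pisier, 2012). Its passage from events to square integrable variables is in the spirit of Bradley and Bryc (1985).

**Lemma 5.1.** *Let $\alpha=\alpha(\mathcal F,\mathcal G)$ and $0<\rho<1$. There is an event $G\in\mathcal F\vee\mathcal G$ with $P(G^c)\le4\alpha/\rho^2$ such that, for all nonnegative $U\in L^2(\mathcal F)$ and $V\in L^2(\mathcal G)$,*
$$E[UV1_G]\le EU\,EV+\rho(EU^2+EV^2).$$

*Proof.* Call $(C,C')\in\mathcal F\times\mathcal G$ *tied* if $\operatorname{Cov}(1_C,1_{C'})>\rho^2(P(C)+P(C'))$. Take a maximal family of tied pairs $(C_j,C_j')$ in which the $C_j$ are disjoint and the $C_j'$ are disjoint. It is countable, since $P(C_j)>0$.

For any finite subfamily, averaging over independent signs $\epsilon_j$ gives
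$$\sum_j\operatorname{Cov}(1_{C_j},1_{C_j'})=E_\epsilon\operatorname{Cov}\Big(\sum_j\epsilon_j1_{C_j},\sum_j\epsilon_j1_{C_j'}\Big)\le4\alpha.$$
Let $A=(\bigcup_j C_j)^c$, $A'=(\bigcup_j C_j')^c$ and $G=A\cap A'$. Then $P(G^c)\le4\alpha/\rho^2$. By maximality, no pair with $C\subset A$ and $C'\subset A'$ is tied.

We may replace $U,V$ by $U1_A,V1_{A'}$. Now
$$\operatorname{Cov}(U,V)=\int_0^\infty\!\!\int_0^\infty\operatorname{Cov}(1_{\{U>u\}},1_{\{V>v\}})\,du\,dv.$$
Where $\rho\le v/u\le1/\rho$, the integrand is at most $\rho^2(P(U>u)+P(V>v))$. This region contributes at most $\rho(EU^2+EV^2)/2$. Where $v<\rho u$, the integrand is at most $P(U>u)$, which contributes at most $\rho EU^2/2$. The remaining region contributes at most $\rho EV^2/2$. ∎

For an integer interval $\Delta$, let $\Delta^+$ be the set of integers within distance $2|\Delta|$ of it. If $|\Delta|=r\ell$, its *children* $\Delta_1,\dots,\Delta_r$ are its consecutive subintervals of length $\ell$. The next lemma gives a contraction at every scale, with one exceptional event serving all scales.

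**Lemma 5.2.** *Assume H1. Fix an integer $r\ge8$, $q\ge2$ and $\epsilon>0$. There exist constants $\ell_0,\Lambda\ge1$ and an event $D_0\in\mathcal F(\mathbb Z)$, with shifts $D_k$, such that $P(D_0)\le\epsilon$ and the following holds. To each interval $\Delta$ of length $r\ell$, $\ell\ge\ell_0$, one can attach an event "$\Delta$ is clean" in $\mathcal F(\Delta^+)$ with these properties.*

*(i) If $\Delta$ is not clean, then $D_k$ occurs for more than $|\Delta|/(4r)$ indices $k\in\Delta$.*

*(ii) Let $V_a\ge0$ be $\mathcal F(\Delta_a^+)$-measurable, with $EV_a\le v$ and $\|V_a\|_q\le z$ for $1\le a\le r$. Then*
$$\Big\|1_{\{\Delta\text{ clean}\}}\Big(\frac1r\sum_aV_a-\Lambda v\Big)_+\Big\|_q\le\frac{12}{\sqrt r}\,z.$$

*Proof.* Put $\rho=r^{-2-q/2}/12$ and $\Lambda=1/\rho$. For each $\ell\ge\ell_0$ we first find a gap $t\le\ell/2$ and events $D_{k,\ell}\in\mathcal F([k-2r\ell,k+2r\ell])$, shifts of $D_{0,\ell}$, with two properties. The union $D_k=\bigcup_{\ell\ge\ell_0}D_{k,\ell}$ has probability at most $\epsilon$. Moreover,
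$$E[UV1_{D_{k,\ell}^c}]\le2EU\,EV+2\rho(EU^2+EV^2)\tag{5.1}$$
for nonnegative $U\in L^2(\mathcal F([k-r\ell,k]))$ and $V\in L^2(\mathcal F([k+t,k+r\ell]))$.

Under (M1), fix $t$ with $8\alpha(t,\infty)\le\epsilon\rho^2$, and let $\ell_0=2t$. Apply Lemma 5.1 to $\mathcal F((-\infty,0])$ and $\mathcal F([t,\infty))$, and let $G_k$ be the shifts of the resulting event. Set
$$D_{k,\ell}=\big\{P\big(G_k^c\mid\mathcal F([k-2r\ell,k+2r\ell])\big)>1/2\big\}.$$
Doob's maximal inequality gives $P(D_k)\le2P(G_k^c)\le\epsilon$. The product $UV$ is measurable for the conditioning $\sigma$-field, so $E[UV1_{D_{k,\ell}^c}]\le2E[UV1_{G_k}]$. This proves (5.1).

Under (M2), let $t$ be the power of two with $2t\le\ell<4t$. Apply Lemma 5.1 to $\mathcal F([-4rt,0])$ and $\mathcal F([t,4rt])$, and let $D_{0,\ell}$ be the complement of the resulting event. Since $r\ell\le4rt\le2r\ell$, both measurability and (5.1) hold. The event depends on $\ell$ only through $t$, and its probability is at most $4\alpha(t,4rt)/\rho^2$. By (M2), $P(D_0)\le\epsilon$ when $\ell_0$ is large.

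Declare $\Delta$ clean if $D_{k,\ell}$ occurs for at most $\ell/4$ indices $k\in\Delta$. Then (i) holds.

For (ii), put $Z_a=(V_a-\Lambda v)_+$, so that $P(Z_a>0)\le\rho$. At most eleven indices lie within distance five of an index maximizing $Z_a$. Therefore
$$\Big(\frac1r\sum_aV_a-\Lambda v\Big)_+\le\frac1r\sum_aZ_a\le\frac{11}r\max_aZ_a+\max_{a'\ge a+6}\min(Z_a,Z_{a'}).\tag{5.2}$$
The first term on the right has $L^q$ norm at most $11r^{1/q-1}z\le11z/\sqrt r$.

Fix $a'\ge a+6$. If $k$ is one of the first $\lceil\ell/2\rceil$ points of $\Delta_{a+3}$, then
$$\Delta_a^+\subset[k-r\ell,k],\qquad\Delta_{a'}^+\subset[k+t,k+r\ell].$$
When $\Delta$ is clean, $D_{k,\ell}^c$ occurs for at least half of these $k$. Average (5.1) over them with $U=Z_a^{q/2}$ and $V=Z_{a'}^{q/2}$. By Cauchy–Schwarz, $EU$ and $EV$ are at most $(\rho z^q)^{1/2}$. We obtain
$$E\big[1_{\{\Delta\text{ clean}\}}\min(Z_a,Z_{a'})^q\big]\le12\rho z^q.$$
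There are fewer than $r^2$ such pairs. On the clean event, the last term of (5.2) thus has $L^q$ norm at most $z/\sqrt r$. ∎

We iterate this lemma over scales, as is customary for moment bounds under maximal correlation conditions (Ibragimov, 1975). Divide a *root* interval of length $\ell r^J$, $\ell\ge\ell_0$, repeatedly into children, down to *leaves* of length $\ell$. Given a nonnegative $\mathcal F(\Delta)$-measurable variable $W_\Delta$ on each leaf, define on the larger intervals
$$W_\Delta=1_{\{\Delta\text{ clean}\}}\frac1r\sum_aW_{\Delta_a}.\tag{5.3}$$
Each $W_\Delta$ is $\mathcal F(\Delta^+)$-measurable. At the root, it is the average of the leaf variables after those lying in an unclean interval have been set to zero. The maximal unclean intervals are disjoint. Hence, by (i),
$$\text{total length of the discarded leaves}\le4r\sum_{k\in\text{root}}1_{D_k}.\tag{5.4}$$

**Proof of Proposition 2.1.** Fix $\delta\in(0,1)$. Apply Lemma 5.2 on every transect with
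$$r=2^{10},\qquad q=20(\beta+2N+1)/c,\qquad\epsilon=\delta/r.$$
Put $z=\delta/(2\Lambda)$, and write $Eg=Eg(X_s)$.

If two segments of a transect are $k\ge2$ places apart, the corresponding values of $g$ have covariance at most $\bar\alpha(k)$. The variance of an average over $k_0$ consecutive segments therefore tends to zero as $k_0\to\infty$, uniformly in $\mathbf n$ and $g$. Since $0\le g\le1$, we can fix $k_0\ge\ell_0$ so that this average is within $z$ of $Eg$ in $L^q$. Take groups of $k_0$ segments as leaves, and these averages as leaf variables.

Let $y_0=Eg$ and $y_{j+1}=y_j+\Lambda2^{-j}z$, so that $0\le y_j\le Eg+\delta$. For an interval $\Delta$ at height $j$ above the leaves, we claim that
$$\|(W_\Delta-y_j)_+\|_q\le2^{-j}z.\tag{5.5}$$
This holds for $j=0$. At height $j+1$,
$$(W_\Delta-y_{j+1})_+\le1_{\{\Delta\text{ clean}\}}\Big(\frac1r\sum_a(W_{\Delta_a}-y_j)_+-\Lambda2^{-j}z\Big)_+.$$
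Lemma 5.2(ii) completes the induction, because $12/\sqrt r<1/2$.

Choose $J$ with $r^J\le n_1^{c/2}<r^{J+1}$. Fill each transect of $I_{\mathbf n}$ with consecutive roots of $k_0r^J$ segments. The proportion of segments left over tends to zero. By (5.5), for each root and each $g$,
$$P(W_{\rm root}>Eg+2\delta)\le2^{-Jq}\le2^qn_1^{-(\beta+2N+1)}.$$
There are $O(n_1^N)$ roots, at most $n_1^\beta$ functions, and $O(n_1^{N-1})$ admissible $\mathbf n$ with a given $n_1$. By the Borel–Cantelli lemma, almost surely all roots eventually satisfy $W_{\rm root}\le Eg+2\delta$ for all $g\in\mathcal G_{\mathbf n}$.

Let $D_{\mathbf i}$ be the translate of $D_0$ to the site $\mathbf i$. The multiparameter ergodic theorem for bounded functions (Krengel, 1985, Chapter 6) shows that $\hat{\mathbf n}^{-1}\sum_{\mathbf i\in I_{\mathbf n}}1_{D_{\mathbf i}}$ converges a.s. Its limit is $P(D_0)$, because the average along each transect tends to $P(D_0)$ in $L^1$. Since $mR/\hat{\mathbf n}\to1$, (5.4) gives
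$$\limsup_{\mathbf n\to\infty}\max_g\Big(\frac1R\sum_sg(X_s)-Eg\Big)\le2\delta+4r\epsilon=6\delta\quad\text{a.s.}$$
Apply this also to the functions $1-g$, and let $\delta\to0$ along a sequence. ∎

**Proof of Theorem 3.1.** Steps 1 and 2 use only that $K$ is a bounded probability density with compact support.

*Step 1: $E\int|f_s-f|\to0$.* Choose $r\ge576$ with $r^{c/2}\ge144$. Then $\vartheta=12/\sqrt r$ satisfies $\vartheta\le1/2$ and $\vartheta^2\le r^{-(1-c/2)}$. Apply Lemma 5.2 with $q=2$ and any $\epsilon>0$.

Let $\lambda=\ell_0r^J$ be the largest number of this form not exceeding $m^{1-c/4}$. The segment $s$ contains $p=\lfloor m/\lambda\rfloor$ consecutive roots of length $\lambda$. Both $p$ and $\lambda$ tend to infinity.

For fixed $x$, use as leaf variables the kernel estimates at $x$ computed on leaves of length $\ell_0$. Let $W_1(x),\dots,W_p(x)$ be the root variables (5.3). Every variable in the recursion has mean at most $\bar f_b(x)$. Iterating Lemma 5.2(ii) gives
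$$\|W_j(x)\|_2\le2\Lambda\bar f_b(x)+\vartheta^J\big(\|K\|_\infty b^{-d}\bar f_b(x)\big)^{1/2}.$$
By H3, $b^{-d}\le m^{1-c}$, so $\vartheta^{2J}b^{-d}=O(m^{-c/4})$. These norms are therefore bounded in $\mathbf n$ at each Lebesgue point $x$ of $f$.

Set $A(x)=(\lambda/m)\sum_jW_j(x)\le f_s(x)$. If $|j-j'|\ge6$, the mixing coefficient between $W_j(x)$ and $W_{j'}(x)$ is at most $\bar\alpha(\lambda)$. Truncating the $W_j(x)$ at a level $T$ yields
$$E|A(x)-EA(x)|\le\frac2T\max_j\|W_j(x)\|_2^2+T\big(11/p+\bar\alpha(\lambda)\big)^{1/2}.\tag{5.6}$$
Letting $\mathbf n\to\infty$ and then $T\to\infty$, the left side tends to zero for almost every $x$.

Next, $EA\le\bar f_b$, and (5.4) gives $\int(\bar f_b-EA)\le4r\epsilon+\lambda/m$. Also,
$$(f-f_s)_+\le|f-\bar f_b|+(\bar f_b-EA)+\min(f,|A-EA|).$$
Since $\bar f_b\to f$ in $L^1$, dominated convergence gives
$$\limsup E\int|f_s-f|=2\limsup E\int(f-f_s)_+\le8r\epsilon.$$
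As $\epsilon$ is arbitrary, Step 1 follows.

*Step 2: proof of (3.1).* Pointwise, $|\tilde f_{\mathbf n}-f|\le(2/R)\sum_s|f_s-f|$. Apply Proposition 2.1 to the single function $g(X_s)=\frac12\int|f_s-f|$, and use Step 1.

*Step 3: finitely many upper envelopes.* We construct a family $\mathcal H_{\mathbf n}$ of bounded nonnegative functions, of size polynomial in $n_1$, such that each $x\in\mathbb R^d$ has some $H\in\mathcal H_{\mathbf n}$ with
$$K_b(x-\cdot)\le H,\qquad\mu(H)\le\bar f_b(x)+C/n_1.\tag{5.7}$$

Partition $\mathbb R^d$ into cubes $Q$ of side $b$, and let $Q^*$ be the closed $b$-neighborhood of $Q$. Then $\sum_Q\mu(Q^*)\le C$. Put $\tau=b^d/n_1$.

At most $C/\tau$ cubes have $\mu(Q^*)>\tau$. Place a grid of mesh $b^{d+1}/n_1$ in each of them, and include the functions $K_b(x'-\cdot)+C/n_1$ for the grid points $x'$. The Lipschitz condition gives (5.7) in these cubes.

Enumerate the other cubes and group them in order, closing a group as soon as its total $\sum\mu(Q^*)$ exceeds $\tau$. This produces at most $C/\tau+1$ groups, the last possibly infinite, each with total at most $2\tau$. For each group include the function $\|K\|_\infty b^{-d}1_{\bigcup Q^*}$. Its mean is at most $2\|K\|_\infty/n_1$, so (5.7) holds in these cubes too. The family has polynomial size because $b^{-d}\le n_1$.

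*Step 4: proof of (3.2).* Let $H_s$ be the average of $H(X_{\mathbf i})$ over $\mathbf i\in s$, and put $T_H=4(1+\mu(H))$. Apply Proposition 2.1 to the functions $\min(H_s/T_H,1)$. There are random $\eta_{\mathbf n}\to0$ a.s. such that, for all $H\in\mathcal H_{\mathbf n}$,
$$\frac1R\sum_s\min(H_s,T_H)\le\mu(H)+\eta_{\mathbf n}T_H.\tag{5.8}$$
Once $\eta_{\mathbf n}<1/4$, fewer than half of the $H_s$ reach $T_H$. Truncation at $T_H$ then leaves their lower mean unchanged. A lower mean never exceeds the ordinary mean, so the lower mean of the $H_s$ is at most the right side of (5.8). Lower means are monotone, and (5.7) now gives (3.2). ∎

**Proof of Corollary 3.1.** A uniformly continuous density is bounded and vanishes at infinity, and $\bar f_b\to f$ uniformly. The upper bound follows from (3.2).

For the lower bound, take $\lambda=\lfloor m^{1-c/4}\rfloor$. Let $W_j(x)$ now be the ordinary kernel estimate on the $j$th block of length $\lambda$ in $s$. By H4,
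$$EW_j(x)^2\le\|K\|_\infty\|f\|_\infty/(\lambda b^d)+\|f\|_\infty^2+C,$$
which is bounded uniformly in $x$ and $\mathbf n$. The bound (5.6) applies, and $EA(x)=(p\lambda/m)\bar f_b(x)$. Hence $\sup_xE(\bar f_b(x)-f_s(x))_+\to0$.

Fix $\delta>0$. Apply Proposition 2.1 to $(\bar f_b(x)-f_s(x))_+/\|f\|_\infty$, with $x$ in a grid of mesh $b^{d+1}/n_1$ covering the compact set $\{f\ge\delta\}$. We have
$$\bar f_b-\tilde f_{\mathbf n}\le\frac2R\sum_s(\bar f_b-f_s)_+,$$
and both sides have Lipschitz constant $O(b^{-d-1})$. Thus $(f-\tilde f_{\mathbf n})_+\to0$ uniformly on $\{f\ge\delta\}$, a.s. Outside this set, $f-\tilde f_{\mathbf n}<\delta$. ∎

**Proof of Theorem 3.2.** Fix $0<M<\|f\|_\infty$ and a small $\eta\in(0,M)$. Put
$$K^\eta(u)=\inf_{\|v\|\le\eta}K(u+v),\qquad\kappa_\eta=\int K^\eta,$$
so that $\kappa_\eta\to1$ as $\eta\to0$. Let $\tilde f^{(1)}_{\mathbf n}$ and $\tilde f^{(2)}_{\mathbf n}$ be the estimates (2.2) built from $K^\eta/\kappa_\eta$ and from the uniform density on the ball of radius $\eta$, respectively. By Steps 1 and 2 above, both converge to $f$ in $L^1$ a.s.

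The set $\{f>M\}$ has positive measure. Eventually it contains a point $x$ with $\tilde f^{(1)}_{\mathbf n}(x)>M-\eta$ and $\tilde f^{(2)}_{\mathbf n}(x)>0$. The second inequality provides a sample point $y$ with $\|y-x\|\le\eta b$. At this point,
$$\tilde f_{\mathbf n}(y)\ge\kappa_\eta\tilde f^{(1)}_{\mathbf n}(x)>\kappa_\eta(M-\eta).$$
Letting $\eta\downarrow0$ and $M\uparrow\|f\|_\infty$ along sequences gives $\liminf\tilde f_{\mathbf n}(\theta_{\mathbf n})\ge\|f\|_\infty$ a.s. The matching upper bound follows from (3.2).

Now assume (2.1), and let $M_\delta<\|f\|_\infty$ denote its left side. When $b<\delta$, we have $\bar f_b(x)\le M_\delta$ for $\|x-\theta\|>2\delta$. By (3.2),
$$\limsup\sup_{\|x-\theta\|>2\delta}\tilde f_{\mathbf n}(x)\le M_\delta\quad\text{a.s.}$$
Therefore $\|\theta_{\mathbf n}-\theta\|\le2\delta$ eventually, a.s. ∎

**Proof of Lemma 4.1.** Recompute the values on $E$ with two changes. For $k\in\mathcal K$, use the uniform vector in place of $\nu_k$. For $k\notin\mathcal K$, ignore all stage-$k$ cubes that meet $E'$. The resulting vector $X_E'$ is independent of $X_{E'}$.

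It equals $X_E$ unless a site of $E$ has a label in $\mathcal K$, or a cube of another stage meets both sets. The mixing coefficient is at most $P(X_E'\ne X_E)$, and a union bound finishes the proof. ∎

**Proof of Theorem 3.3.** In each part, suppose that $T$ is an estimate with the stated property. We choose the stages of Section 4 successively so as to defeat $T$, following the diagonal pattern of Adams and Nobel (1998). Stage $k$ will have a window $\{1,\dots,\ell_k\}^N$, with $\ell_k\uparrow\infty$. Write $T_k$ for the estimate on this window, and put $\delta_0=\operatorname{dist}(0,B)/2$.

For a probability vector $\nu$, define the *frozen field* $Q_k(\nu)$ as follows. Keep the stages before $k$, set $\nu_k(\mathbf i)\equiv\nu$, and make all later vectors uniform. By (4.1), its law does not depend on the later stages. It is smooth, has finite range of dependence and satisfies H4. It thus meets every dependence assumption in the theorem.

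Call $\nu$ *peaked* if $M_k\nu_j-1\ge1$ for one $j$ and $M_k\nu_{j'}-1\le0$ for all others. The frozen density then exceeds $2\gamma>f_0(0)$ at $x_{k,j}$, and is at most $f_0(0)$ outside that bump. After rescaling and subtracting a constant, it is an $O(\sigma_k)$ perturbation of $\chi$ in $C^2$ on the bump, uniformly over peaked $\nu$. For small $\sigma_k$ it therefore has a unique maximum, which lies in $B$, and it satisfies (2.1).

At stage $k$, first take $\sigma_k$ this small, and small enough that
$$w_k\le2^{-k}(\ell_l+L_l)^{-N}\qquad\text{for all }l<k.\tag{5.9}$$
Then choose $\ell_k$ and the cubes as described below. By (5.9), the $k$th window contains a label greater than $k$ with probability at most $2^{-k}$. Up to this error, we may treat all later vectors as uniform when studying $T_k$.

In Example 1, with $\ell_k$ fixed and $L_k\to\infty$, the window is entirely covered at stage $k$ with probability tending to $p_k$. It is entirely uncovered with probability tending to $1-p_k$.

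*(b)* Use Example 1 with $M_k=2^k$. Then (M1) holds by (4.2). Let $\nu$ be uniform on $\{2,\dots,M_k\}$. The density of $Q_k(\nu)$ is at most $f_0(0)-\gamma=\gamma/2$ at $x_{k,1}$. Choose $\ell_k$ so that $T_k<3\gamma/4$ with $Q_k(\nu)$-probability at least $1-2^{-k}$. Choose $L_k$ so that the window is uncovered with probability at least $1/4$.

For the final field, $P(T_k<3\gamma/4)\ge1/4-2^{1-k}$. But $\inf_Bf_0\ge\gamma$, which is a contradiction.

*(c) and (d)* Use Example 1, with $M_k=2$ for (c) and $M_k=k+1$ for (d). The vector $e_1$ is peaked. Choose $\ell_k$ so that $\|T_k\|>\delta_0$ with $Q_k(e_1)$-probability at least $1-2^{-k}$. Choose increasing $L_k$ so that the event $C_k$, that the window is covered at stage $k$, has probability at least $p_k/2$. For the final field, whose mode is $0$,
$$P(C_k,\ \|T_k\|\le\delta_0)\le2^{1-k}.\tag{5.10}$$

In (c), $P(C_k)\ge1/4$, so $T_k$ does not tend to $0$ in probability. H4 holds because the densities (4.1) are at most $2f_0$. To check (2.3), put $\tau(t)=\sum_{k:\sqrt NL_k\ge t}w_k$, which tends to zero. For sets at distance $t$, Lemma 4.1 bounds the mixing coefficient by $\min(|E|,|E'|)\tau(t)$. Thus (2.3) holds with
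$$\varphi(t)=\sup_{j\ge1}\frac{\min(1,j\tau(t))}{h(j,j)}\quad(t>0),\qquad\varphi(0)=\frac1{h(1,1)}.$$
Since $h(j,j)\to\infty$, we have $\varphi(t)\to0$. This proves (c).

In (d), the $C_k$ are independent and $\sum_kP(C_k)=\infty$. By (5.10) and the two Borel–Cantelli lemmas, $\|T_k\|>\delta_0$ infinitely often, a.s. For $L_{k-1}\le t<L_k$, Lemma 4.1 with $\mathcal K=\{l:l>k\}$ and (5.9) give
$$\alpha(t,\kappa t)\le p_k+(\kappa+1)2^{-k}\to0.$$
This proves (d).

*(a)* Use Example 2 with $M=M_k=2^{k+2}$. The vector $\nu^{j,u}$ is peaked for $u\in[2/M,3/M]$. Let $\bar Q_k$ be the mixture of the fields $Q_k(\nu^{j,u})$, with $j$ uniform and $u$ uniform on this interval. For a window of side $\ell$, let $F$ be the event that the estimate has norm greater than $\delta_0$. Consistency and dominated convergence give $\bar Q_k(F)\to1$ as $\ell\to\infty$.

For a trial value of $\ell$, put $\omega=(4/M)^{1/N}$ and $L=\lceil\omega\ell\rceil$. Let each site be the corner of a cube of side $L$ with probability $\ell^{-N}$. Let $\Gamma$ be the event that exactly one stage-$k$ cube meets the window and that it lies inside the window. As $\ell\to\infty$,
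$$P(\Gamma)\to(1-\omega)^N\exp\big(-(1+\omega)^N\big),$$
and this limit tends to $e^{-1}$ as $k\to\infty$.

Condition on $\Gamma$, on the position of the cube, on the set of sites with label $k$, and on the values at all other sites. These variables can be given the same law under $\bar Q_k$, by adjoining an independent cube. Let $Z$ and $Z'$ count the sites with label $k$ in the window and in the cube. Let $V$ count the sites in the window that use the component $e_j$ of a vector $\nu^{j,u}$.

Given $j$ and $V$, the unordered sample has the same law in both models. Its label-$k$ values consist of $V$ draws from bump $j$ and $Z-V$ draws from the uniform mixture of the bumps. In both models $j$ is uniform and independent of $V$.

In the burst model, $V$ is binomial with a uniform success probability, hence uniform on $\{0,\dots,Z'\}$. Under $\bar Q_k$, the conditional probability that $V=v$ is
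$$M\int_{2/M}^{3/M}\binom Zvu^v(1-u)^{Z-v}\,du\le\frac M{Z+1}.$$
Since $T$ is symmetric, it follows that, conditionally,
$$P(F)\ge\frac{Z+1}{M(Z'+1)}\,\bar Q_k(F,\ V\le Z').$$
As $\ell\to\infty$, the law of large numbers gives $Z\to\infty$ and $Z'/Z\to4/M$ in probability, and $\bar Q_k(V\le Z')\to1$. Hence $\liminf_\ell P(F\mid\Gamma)\ge1/4$.

We can therefore choose the $\ell_k$ so large that $p_k\le(L_k/\ell_k)^N\le5/M_k$ and, for the final field,
$$\liminf_kP(\|T_k\|>\delta_0)\ge\frac1{4e}.$$

This field has mode $0$ and satisfies (M1) by (4.2). Finally, $f_{\mathbf i,\mathbf j}(x,y)-f_0(x)f_0(y)$ is the covariance of the random densities (4.1) at $(\mathbf i,x)$ and $(\mathbf j,y)$. Each point lies in at most one bump, so each of these has variance at most $\gamma^2\sup_kp_kM_k\le5\gamma^2$. Thus H4 holds, contradicting the assumed consistency of $T$. ∎

## References

[S] The source paper, on the consistency of the simple mode of a density for spatial processes.

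Abraham, C., Biau, G. and Cadre, B. (2003). Simple estimation of the mode of a multivariate density. *Canad. J. Statist.* 31, 23–34.

Adams, T. M. and Nobel, A. B. (1998). On density estimation from ergodic processes. *Ann. Probab.* 26, 794–804.

Adams, T. M. and Nobel, A. B. (2010). Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* 38, 1345–1367.

Arias-Castro, E., Qiao, W. and Zheng, L. (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electron. J. Stat.* 16; arXiv:2104.07870.

Bradley, R. C. (1993). Equivalent measures of dependence for random fields. *Ann. Probab.* 21, 1921–1926.

Bradley, R. C. and Bryc, W. (1985). Multilinear forms and measures of dependence between random variables. *J. Multivariate Anal.* 16, 335–367.

Carbon, M., Tran, L. T. and Wu, B. (1997). Kernel density estimation for random fields. *Statist. Probab. Lett.* 36, 115–125.

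Devroye, L. (1979). Recursive estimation of the mode of a multivariate density. *Canad. J. Statist.* 7, 159–167.

Györfi, L. and Lugosi, G. (1992). Kernel density estimation from ergodic sample is not universally consistent. *Comput. Statist. Data Anal.* 14, 437–442.

Humbert, P., Le Bars, B. and Minvielle, L. (2022). Robust kernel density estimation with median-of-means principle. *Proc. 39th International Conference on Machine Learning*.

Hwang, E. and Shin, D. W. (2016). Kernel estimators of mode under ψ-weak dependence. *Ann. Inst. Statist. Math.* 68, 301–327.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* 20, 135–141.

Krengel, U. (1985). *Ergodic Theorems*. de Gruyter, Berlin.

Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974.

Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* 33, 1065–1076.

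Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49, 237–323.

Rosenblatt, M. (1956). A central limit theorem and a strong mixing condition. *Proc. Natl. Acad. Sci. USA* 42, 43–47.

Tran, L. T. (1990). Kernel density estimation on random fields. *J. Multivariate Anal.* 34, 37–53.
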